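\documentclass[12pt]{article}
\usepackage{amssymb,amsmath}

\newtheorem{thm}{Theorem}
\newtheorem{lm}{Lemma}
\newtheorem{df}{Definition}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cW}{\mathcal{W}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{span}
\newcommand\proof{\noindent{\bf Proof. }}
\newcommand\QED{\begin{flushright}{\sc Q.E.D.}\end{flushright}}

\title{Asymptotics of the storage capacity of two-layer ReLU networks on high-dimensional Gaussian data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We find how many randomly labelled standard Gaussian points of $\RR^n$ can be classified by a network with one hidden layer of $K$ units and unrestricted real parameters, when $K\to\infty$ and $n\ge K\ln^2K$. For the ReLU activation the threshold is
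$$N\sim \tfrac13\,Kn\log_2K,$$
one third of the upper bound that follows from Schl\"afli's formula. For every non-affine piecewise polynomial activation with affine tails the threshold is $q^{-1}Kn\log_2K$, where $q\in\{1,2,3\}$ is given explicitly. For $\max(t,0)^r$ the same formula holds with $q=r+2$. The upper bound rests on a decomposition of an arbitrary finite subset of a projective space into clusters.
\end{abstract}

\section{Introduction.}

\begin{df}
Let $\sigma:\RR\to\RR$ be a right-continuous piecewise polynomial function with finitely many pieces which is not a polynomial. A network with $K$ units is a function
$$F(x)=a_0+\sum_{k=1}^K a_k\,\sigma(\langle u_k,x\rangle+b_k),\qquad u_k\in\RR^n,\quad a_k,b_k\in\RR .$$
It defines the dichotomy $(\sign F(x_1),\ldots,\sign F(x_N))$ of a collection of points $X=(x_1,\ldots,x_N)$, where $\sign 0=1$.
\end{df}

We write $P_\sigma(K,X)$ for the number of dichotomies obtained in this way. The ratio $2^{-N}P_\sigma(K,X)$ is the probability that uniformly random labels on $X$ can be stored by a network. The value of $N$ at which it falls from $1$ to $0$ is called the storage capacity.

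For one threshold function, L.~Schl\"afli's count of the chambers of a hyperplane arrangement \cite{Sch} bounds the number of dichotomies by
\begin{equation}\label{sch}
2\sum_{i=0}^{n}\binom{N-1}{i}.
\end{equation}
Equality holds for points in general position, and T.~Cover \cite{Co1} deduced that the capacity is $2n$. The paper of A.~Irmatov \cite{Irm} asserts that (\ref{sch}) is asymptotically exact for the vertices of the cube as well. X.~Xie \cite{Xie}, who reports unresolved points in that argument, has recently given a proof. We ask the corresponding question for a layer of $K$ units. The results of \cite{Irm,Xie} are not used below.

T.~Cover \cite{Co2}, and G.~Mitchison and R.~Durbin \cite{MD}, multiplied the bounds (\ref{sch}) over the units of a threshold network. For large $n$ and $K$ this bounds the capacity by
\begin{equation}\label{md}
(1+o(1))\,Kn\log_2K .
\end{equation}
H.~Warren's theorem \cite{War} extends the argument to piecewise polynomial activations (see \cite{BHLM}).

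In 1988, E.~Baum \cite{Bau} showed that threshold networks store about $Kn$ points in general position. In 2020, S.~Bubeck, R.~Eldan, Y.~T.~Lee and D.~Mikulincer \cite{BELM} obtained a bound of the same order for the ReLU activation $t_+=\max(t,0)$. A.~Sakurai \cite{Sak} reached the order of (\ref{md}) for threshold networks on specially placed points.

For random points, the capacity has mainly been studied by the non-rigorous replica method, in models with output weights $\pm1$, normalized hidden weights and no biases. The predicted orders are
$$Kn\sqrt{\ln K}\quad\mbox{for threshold units \cite{Urb}},\qquad Kn\quad\mbox{for ReLU units \cite{NO}}.$$
We have not found in the literature a determination of the order of the capacity of ReLU networks on random points. Here we find its asymptotics when all parameters are free. Only our upper bound applies to the restricted models of \cite{Urb,NO}.

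\begin{df}\label{dfq}
We call $\sigma$ admissible in the following two cases.

{\rm (A)} On its two unbounded pieces, $\sigma$ coincides with affine functions $p_-$ and $p_+$. We put $q(\sigma)=1$ if $p_-=p_+$, we put $q(\sigma)=3$ if $\sigma$ is continuous and has exactly two pieces, and we put $q(\sigma)=2$ otherwise.

{\rm (B)} $\sigma(t)=t_+^r$ for an integer $r\ge2$. We put $q(\sigma)=r+2$.
\end{df}

Thus $q=3$ for ReLU, leaky ReLU and $|t|$. For the step function, hard tanh, ReLU6 and hard swish, $q=2$. For a triangular bump, $q=1$. We work in the following regime, where $\alpha>0$ is fixed:
\begin{equation}\label{reg}
\begin{gathered}
K\to\infty,\qquad n\ge K\ln^2K,\qquad N\sim\alpha Kn\log_2K,\\
x_1,\ldots,x_N \mbox{ are independent standard Gaussian vectors in }\RR^n.
\end{gathered}
\end{equation}
It includes the customary order of limits, first $n\to\infty$ and then $K\to\infty$.

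\bigskip
\noindent{\bf Theorem \ref{count}} {\it For admissible $\sigma$, in the regime (\ref{reg}),
$$\frac{\log_2P_\sigma(K,X)}{Kn\log_2K}\longrightarrow\min\Big(\alpha,\frac1{q(\sigma)}\Big)\quad\mbox{in probability.}$$}

\noindent{\bf Theorem \ref{cap}} {\it For admissible $\sigma$, in the regime (\ref{reg}), the probability that uniformly random labels can be stored tends to $1$ if $\alpha<1/q(\sigma)$, and to $0$ if $\alpha>1/q(\sigma)$.}
\bigskip

The constant arises as follows. With $q$ units one can build a function supported in a thin slab, and the position of a slab of width about $1/K$ carries $n\log_2K$ bits. A cluster of fewer than $q$ almost parallel units cannot be localized in this way. We show that such clusters can be smoothed with little effect on $\sign F$, so that their exact positions carry no further information. The difficulty is that the other units, which have arbitrary directions and arbitrarily large coefficients, might cancel the cluster. We remove them by a bounded number of finite differences.

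The last device is the Cauchy--Schwarz complexity of B.~Green and T.~Tao \cite{GT}, combined with decoupling as in \cite{CTV}. Our way of bounding this complexity is akin to the pinning lemma of A.~Montanari \cite{Mon}, and the resulting statement is akin to the Sylvester--Gallai theorems of \cite{BDWY}. In the lower bound, the slabs go back to \cite{Bau}. The second moment estimate for one slab is analogous to that for the negative perceptron \cite{MZZ}.

Throughout, $q=q(\sigma)$, $L=\ln K$, and $K$ is sufficiently large. Implied constants, and positive constants denoted by $c$, may depend on $\sigma$ and on the fixed parameters $\alpha,\beta,\varepsilon$. They do not depend on $K$, $n$ or the network.

\section{The number $q(\sigma)$ and its properties.}

Let $D$ be the largest degree of a piece of $\sigma$. The common endpoints of pieces are called knots. If $q\ge3$, then $\sigma$ is an affine function plus a multiple of $(t-t_0)_+^r$, where $r=q-2=D$.

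\begin{lm}\label{bump}
For admissible $\sigma$ there is a piecewise polynomial function $g$, supported in $[-1,1]$ and not almost everywhere zero, with the following property. On any finite subset of $\RR^n$, a linear combination of $M$ functions $g(\langle u,x\rangle+b)$ coincides with a network with $qM+1$ units.
\end{lm}

\proof If $q=1$, take $g=\sigma-p_-$. One more unit compensates for the affine terms. Indeed, either $p_-$ is constant and $a_0$ suffices, or a unit with a large negative bias gives any linear function, up to a constant, on the finite set.

If $q\ge3$, take the finite difference of $\sigma$ of order $q-1$. It is a multiple of a B-spline.

Let $q=2$. If $p_+-p_-$ is constant, take $g(t)=\sigma(t+1)-\sigma(t)-p_-'$. It has compact support and integral $p_+-p_-\ne0$. Otherwise, after a shift of the variable, $\sigma=p_-+at_++h$, where $h$ has compact support and $\|h\|_1>0$. Up to a const term, $\sigma(2t)-2\sigma(t)$ equals $g(t)=h(2t)-2h(t)$, and $\|g\|_1\ge\frac32\|h\|_1$.

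In each case a dilation moves the support into $[-1,1]$.
\QED

For an interval $I$, let $3I$ be the concentric interval of triple length.

\begin{lm}\label{rigid}
Let $\sigma$ be admissible and $q\ge2$. Let $\phi(z)$ be a linear combination of at most $q-1$ functions $\sigma(uz+b)$. For every bounded interval $I$ and every polynomial $P$ of degree at most $D$,
$$\big|\{z\in3I:\ |\phi(z)-P(z)|\ge c\,\|\phi-P\|_{L^\infty(I)}\}\big|\ge c\,|I| .$$
\end{lm}

\proof Suppose that $|\phi-P|\le y$ on $3I$ outside a set of measure $c|I|$, where $c$ is small. We must show that $\phi-P=O(y)$ almost everywhere on $I$. We use the following consequence of Lagrange interpolation: a polynomial of degree at most $D$ which is bounded by $y$ on a fixed proportion of $3I$ is $O(y)$ on $3I$.

Let $q=2$. We may assume that $\phi=\sigma$, that $I$ contains a knot, and that all knots lie in $[-a,a]$ with $a\ge1$. If $|I|\le4a$, then each piece meeting $I$ occupies a fixed proportion of $3I$, and we are done. If $|I|>4a$, both unbounded pieces meet $3I$ in length at least $|I|/2$. Hence $p_\pm-P=O(y)$ on $3I\supset[-a,a]$. As $p_+\ne p_-$, the number $y$ is bounded below by a positive constant. Therefore $\sigma-p_-=O(1)=O(y)$ on $[-a,a]$, as required.

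Let $q=r+2\ge3$, and assume $I=[-1,1]$. Almost everywhere, $\phi$ is a polynomial of degree at most $r$ plus $\sum a_k(z-\kappa_k)_+^r$, with at most $r+1$ distinct knots $\kappa_k$. Choose intervals of length $2/(r+2)$ without interior knots, one in $[-3,-1]$ and one in $[1,3]$. On them $\phi-P$ equals polynomials $Q_-$ and $Q_+$ with coefficients $O(y)$. Let $\sum'$ denote summation over the knots between these intervals. Since $Q_+-Q_-=\sum' a_k(z-\kappa_k)^r$, we get
\begin{equation}\label{mom}
{\sum}' a_k\kappa_k^l=O(y),\qquad 0\le l\le r .
\end{equation}
For $z\in I$ we have $\phi(z)-P(z)=Q_-(z)+\sum'a_kh(\kappa_k)$, where $h(\kappa)=(z-\kappa)_+^r$. The divided differences of $h$ of orders at most $r$ are bounded on $[-3,3]$. By Newton's formula, $h$ agrees at the knots with a polynomial of degree at most $r$ with bounded coefficients. It remains to apply (\ref{mom}).
\QED

\section{A lower bound for the number of dichotomies.}

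For probability measures on $\{\pm1\}^N$, let $W(\nu',\nu)$ be the least expected Hamming distance over all couplings, and let ${\rm KL}(\nu'\|\nu)$ be the relative entropy. K.~Marton's inequality \cite{Mar} states that, for a product measure $\nu$,
\begin{equation}\label{marton}
W(\nu',\nu)\le\sqrt{N\,{\rm KL}(\nu'\|\nu)/2}.
\end{equation}

\begin{thm}\label{lower}
If $\sigma$ is admissible and $\alpha<1/q$, then $2^{-N}P_\sigma(K,X)\to1$ in probability in the regime (\ref{reg}).
\end{thm}

\proof We label the points by a sequence of random slabs and show that the result is close to a uniformly random labelling.

Fix $\beta\in(\alpha,1/q)$ and put
$$M=\lfloor\beta K\rfloor,\qquad T=\lfloor(1-L^{-2})M\rfloor,\qquad \ell_t=1-t/M .$$
Let $Y$ be standard normal. For $0\le t<T$ choose $\kappa_t=O(L^2/K)$ such that $\Pr(g(Y/\kappa_t)\ne0)=1/(M-t)$, and put $g_t=\pm g(\cdot/\kappa_t)$. Define $\mu_0=0$ and
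\begin{equation}\label{mu}
\ell_{t+1}\mu_{t+1}=\ell_t\mu_t-\ell_t\big[\Pr(g_t(Y)>0)-\Pr(g_t(Y)<0)\big].
\end{equation}
The last term is at most $1/M$ in absolute value. We can therefore choose the signs successively so that $|\ell_t\mu_t|\le1/M$. Then $\mu_t=O(L^2/K)$.

Let $w_0,\ldots,w_{T-1}$ be a uniformly random orthonormal system, independent of $X$. A point $x$ is covered at step $t$ if $t$ is the first index with $g_t(\langle w_t,x\rangle)\ne0$. For a Gaussian point this has probability $1/M$. Define a product measure $\nu_t$ on labellings. A point covered at a step $s<t$ has the label $\sign g_s(\langle w_s,x\rangle)$, and every other point has a random label with mean $\mu_t$. Thus $\nu_0$ is uniform. We claim that
\begin{equation}\label{kl}
\E\,{\rm KL}(\E_{w_t}\nu_{t+1}\,\|\,\nu_t)=O(1+nL^{10}/K^2).
\end{equation}

Fix $w_0,\ldots,w_{t-1}$. Then $w=w_t$ is uniform on the unit sphere of a space of dimension $d=n-t\sim n$. Put $\Lambda_w=d\nu_{t+1}/d\nu_t$ and $\theta=L^6/K$, and let
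$$\bar Z=\E_w\Lambda_w,\qquad Z=\E_w\big[\Lambda_w{\bf 1}\{\Lambda_w\le\theta^{2-d}\}\big].$$
Expectations of these variables are taken over $X$ and labels with law $\nu_t$. Note that $\ln\bar Z\le N$.

If the labels have law $\nu_{t+1}$, then for fixed $w$ the variable $\ln\Lambda_w$ is a sum of $N$ independent bounded terms. A point covered before step $t$ contributes $0$. A point covered at step $t$ contributes $\ln2+o(1)$. Any other point contributes $O(L^2/K)$, with mean $O(L^4/K^2)$. So the sum has mean $(\alpha/\beta+o(1))nL$ and variance $O(nL)$, while $\ln\theta^{2-d}\sim nL$. By Bernstein's inequality,
\begin{equation}\label{trunc}
\E(\bar Z-Z)\le e^{-cnL}.
\end{equation}

Let $w'$ be an independent copy of $w$, and put $\rho=\langle w,w'\rangle$, $s=\sqrt{1-\rho^2}$. The projection of the uniform measure on the sphere to $d-2$ coordinates is uniform in the ball, so $\Pr(s\le u)\le u^{d-2}$. Hence the pairs with $s\le\theta$ contribute at most $1$ to $\E Z^2$. For the other pairs, put $f=(\sign g_t-\mu_{t+1}){\bf 1}\{g_t\ne0\}$. By (\ref{mu}), $\mu_{t+1}+\E f(Y)=\mu_t$. Consequently
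$$\E[\Lambda_w\Lambda_{w'}\mid w,w']=\Big(1+\frac{\ell_t}{1-\mu_t^2}\,{\rm Cov}(f(Y),f(Y'))\Big)^N,$$
where $Y,Y'$ are standard normal with correlation $\rho$. On $[-1,1]^2$ their joint density differs from the product density by $O(|\rho|/s)$. So the covariance is $O(\kappa_t^2|\rho|/s)$. For $s>\theta$ the logarithm of the last display is therefore at most
$$O\Big(\frac{nL^5}{K}\Big)\frac{|\rho|}{s}\le\frac n4\ln\frac1s+O\Big(\frac{nL^{10}}{K^2}\Big).$$
Here we used $s>\theta$ when $|\rho|\ge1/2$, and $\ln(1/s)\ge\rho^2/2$ when $|\rho|<1/2$. Since $\E s^{-n/4}\le2$, we obtain $\E Z^2\le3\exp O(nL^{10}/K^2)$.

On the event $\bar Z>2Z$ we have $\bar Z\le2(\bar Z-Z)$. On its complement we apply Jensen's inequality for the probability density $\bar Z$. This gives
$$\E\,\bar Z\ln\bar Z\le\ln(1+4\E Z^2)+2N\,\E(\bar Z-Z),$$
and (\ref{kl}) follows from (\ref{trunc}).

By (\ref{marton}), (\ref{kl}), the convexity of $W$ and the triangle inequality,
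$$\E\,W(\E[\nu_T\mid X],\nu_0)=O\Big(K\sqrt{N(1+nL^{10}/K^2)}\Big)=o(Kn).$$
The expected number of uncovered points is $\ell_TN=o(Kn)$. Thus, with probability $1-o(1)$, uniformly random labels admit a system $w_0,\ldots,w_{T-1}$ for which all but $o(Kn)$ points are covered with the correct sign. These points are classified correctly by $\sum_tA_tg_t(\langle w_t,x\rangle)$, if the coefficients $A_t>0$ decrease fast enough.

Divide the remaining points into $o(K)$ groups, each consisting of at most $n$ points with equal labels. By general position, each group lies on a hyperplane $\langle u,x\rangle+b=0$ containing no other point of $X$. Let $g(t_0)\ne0$. For large $A$, the function $g(t_0+A(\langle u,x\rangle+b))$ equals $g(t_0)$ on the group and vanishes on the rest of $X$. Adding multiples of these functions corrects all labels. By Lemma \ref{bump} we have used $q(M+o(K))+1\le K$ units.
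\QED

\section{Clusters in a finite subset of a projective space.}

Let $\cP$ be an increasing family of subsets of $[K]=\{1,\ldots,K\}$. For $S\notin\cP$ put
$$\partial S=\{k:\ S\cup\{k\}\in\cP\}.$$
This set increases with $S$ as long as $S\notin\cP$. Let the elements of $[K]$ arrive at independent exponential times with mean $1$, and let $S_t$ be the set that has arrived by time $t$. Let $S'_t$ be an independent copy of this process, and put
$$\pi_h(S)=\Pr\big(S\cup(S'_h\setminus\partial S)\in\cP\big).$$

\begin{lm}\label{pin}
For every $\delta>0$ there is $h_0>0$ such that, for all $0<h\le h_0$, all $K$ and all $\cP$,
$$\int_0^\infty\Pr\big(S_t\notin\cP,\ \pi_h(S_t)>\delta h\big)\,dt\le\delta .$$
\end{lm}

\proof We shall choose $B$ large, then $\gamma$ small, then $h$ small. Call $S$ calm if $\Pr(S\cup S'_{2h}\in\cP)\le Bh$. Subsets of calm sets are calm. Let $\tau$ be the first time at which $S_t$ is not calm, and let $T\ge\tau$ be the first time at which $S_t\in\cP$. By the Markov property,
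\begin{equation}\label{calm}
\int_0^\infty\Pr(\tau\le t<T)\,dt\le\frac1{Bh}\int_0^\infty\Pr(t<T\le t+2h)\,dt\le\frac2B .
\end{equation}

Let $A_t$ be the event that $t<\tau$, $T\le t+h$, and no element of $\partial S_t$ arrives during $(t,t+h]$. Given a calm $S_t$, the last condition has probability at least $1-Bh\ge1/2$ and is independent of the other arrivals. Hence $\E[{\bf 1}\{t<\tau\}\pi_h(S_t)]\le2\Pr(A_t)$.

Put $\partial S_s=\emptyset$ for $s<0$. Let $A$ be the event that $0<\tau<\infty$, $T\le\tau+h$, and the element arriving at time $\tau$ is not in $\partial S_{\tau-h}$. The event $A_t$ implies $A$ and $\tau-h\le t<\tau$. Therefore
\begin{equation}\label{pih}
\int_0^\infty\E[{\bf 1}\{t<\tau\}\pi_h(S_t)]\,dt\le2h\Pr(A).
\end{equation}

Say that $k$ boosts $S$ if $\Pr(S\cup\{k\}\cup S'_h\in\cP)\ge\gamma$. If the element arriving at time $\tau$ does not boost the preceding set, then $T\le\tau+h$ has conditional probability at most $\gamma$. Elements arrive at rate $1$, so
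\begin{equation}\label{boost}
\Pr(A)\le\gamma+\E\int_0^\tau\#\{k\notin\partial S_{s-h}:\ k\mbox{ boosts }S_s\}\,ds .
\end{equation}
Put $B'=4B/\gamma$. A set which lies in $\cP$, or has more than $B'$ elements in its boundary, is in $\cP$ after a further time $h$ with probability at least $B'h/2$. Hence a calm set becomes such a set within time $h$ with probability at most $2B/B'=\gamma/2$. So, if $k$ boosts a calm set $S_s$, then with conditional probability at least $\gamma/2$,
\begin{equation}\label{join}
s+h<T,\qquad k\in\partial S_{s+h},\qquad|\partial S_{s+h}|\le B' .
\end{equation}
Along a trajectory, at most $B'$ elements $k$ ever satisfy (\ref{join}). For each of them, the times $s$ which satisfy both (\ref{join}) and $k\notin\partial S_{s-h}$ have measure at most $2h$. Thus (\ref{boost}) gives $\Pr(A)\le\gamma+4hB'/\gamma$.

By (\ref{calm}), (\ref{pih}) and Markov's inequality, the integral in the Lemma is at most $2/B+2(\gamma+4hB'/\gamma)/\delta$. This can be made less than $\delta$.
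\QED

\begin{lm}\label{bessel}
For vectors $e_1,\ldots,e_p$ of length at most $1$, there are a set $J\subset[p]$ with $|J|\ge p/16$ and vectors $\tilde e_j\in e_j+\spn\{e_i:i\notin J\}$, $j\in J$, such that $\|\sum_{j\in J}\tilde e_j\tilde e_j^{\top}\|\le16$.
\end{lm}

\proof For $p\le16$ take $J=[p]$. Otherwise let $E$ be the matrix with columns $e_i$, and let $P$ be the spectral projector of $E^{\top}E$ for the interval $[0,2]$. Its rank $r$ is at least $p/2$. We use the Bourgain--Tzafriri theorem in the form of \cite{SS}: an orthogonal projector of rank $r$ in $\RR^p$ has a principal submatrix $P_{JJ}$ with $|J|\ge\lfloor r/4\rfloor$ and all eigenvalues at least $r/(4p)$.

Let $P_J$ consist of the columns of $P$ indexed by $J$, and put $B=P_JP_{JJ}^{-1}$. The rows of $B$ indexed by $J$ form the identity matrix. Also $B^{\top}B=P_{JJ}^{-1}$, whence $\|EB\|^2\le2\cdot8$. Take the columns of $EB$.
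\QED

From now on $\varepsilon\le1/10$ is a fixed positive number with $1/\varepsilon$ an integer, and $R=K^{\varepsilon}$.

\begin{thm}\label{clusters}
Let $q\ge2$. There is $m=m(q,\varepsilon)$ such that, for large $K$ and $n\ge K$, there is a finite set $\cW\subset(\RR^n)^K$ with
\begin{equation}\label{net}
\ln|\cW|\le(1/q+20q\varepsilon)\,KnL
\end{equation}
and with the following property. For any unit vectors $w_1,\ldots,w_K\in\RR^n$ one can find $(w'_1,\ldots,w'_K)\in\cW$, disjoint sets $C\subset[K]$ of sizes less than $q$ (good clusters), a division of these sets into $O(L)$ families, and vectors $e_C$, which satisfy {\rm(i)--(iii)}. Here $\lambda_k=|\langle w_k,e_C\rangle|>0$ for $k\in C$, and $\lambda_k=0$ if $k$ is in no good cluster.
\begin{enumerate}
\item[\rm(i)] For each family $\cS$ we have $\|\sum_{C\in\cS}e_Ce_C^{\top}\|\le1/2$. If $C,C'\in\cS$ are distinct and $k\in C'$, then $w_k\perp e_C$.
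\item[\rm(ii)] For each family $\cS$ there are subspaces $V_1,\ldots,V_m$ such that every $w_k$ with $k\notin\bigcup\cS$ is orthogonal to one of them. For $k\in\bigcup\cS$, the projection of $w_k$ to each $V_i$ has length at least $R\lambda_k/4$.
\item[\rm(iii)] For each $k$, either $\lambda_k>0$ and $|w_k-w'_k|\le\lambda_kR^{-3}$, or $\lambda_k\le K^{-2}$ and $|w_k-w_k'|\le K^{-1}R^{-2}$.
\end{enumerate}
\end{thm}

\proof {\it Projection.} Write $\langle S\rangle=\spn\{w_k:k\in S\}$. For $j\in[K]$ and $\chi\in\{R^{-i}:1\le i\le3/\varepsilon\}$, consider the increasing family
$$\cP_{j,\chi}=\{S:\ \dist(w_j,\langle S\rangle)<\chi\}.$$
Take $\delta=\varepsilon^3/(10q)$. Take $m\ge2q$ so large that Lemma \ref{pin} applies to the number $h\le2q/m$ defined by $1-e^{-h}=q/m$. Call $j$ regular for $S$ if, for each of the families $\cP_{j,\chi}$, either $S\in\cP_{j,\chi}$ or $\pi_h(S)\le\delta h$.

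For $t$ uniform on $[0,\varepsilon]$ we have $\E|S_t|\le\varepsilon K/2$. By Lemma \ref{pin}, the expected number of indices irregular for $S_t$ is at most $3\delta K/\varepsilon^2\le\varepsilon K/3$. So we can fix $S$ with $|S|\le\varepsilon K$ and at most $\varepsilon K$ irregular indices.

Let $U=\langle S\rangle$. Write the projection of $w_k$ to $U^\perp$ as $\rho_k\hat w_k$, where $\rho_k\ge0$ and $|\hat w_k|=1$. Call $k$ long if $\rho_k\ge K^{-2}$. For indices with $\rho_j,\rho_k>0$, let $d(j,k)$ be the sine of the angle between $\hat w_j$ and $\hat w_k$. This is the distance between the corresponding points of the projective space.

\smallskip
{\it Clusters.} Let $\Gamma_i$ be the graph on $\{k:\rho_k>0\}$ in which $j$ and $k$ are joined if $d(j,k)\le R^{-i}$. Let $i(k)$ be the least $i\in\{1,\ldots,1/\varepsilon\}$ for which the component of $k$ in $\Gamma_i$ has fewer than $q$ vertices and is also a component of $\Gamma_{i+2}$. We call this component a cluster of scale $\theta=R^{-i(k)}$. If there is no such $i$, put $i(k)=1/\varepsilon+1$.

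The clusters are disjoint. A cluster of scale $\theta$ has diameter at most $q\theta R^{-2}$, and its distance from the other vertices exceeds $\theta$. Since the size of a component with fewer than $q$ vertices can decrease at most $q-2$ times,
\begin{equation}\label{big}
\mbox{for $1\le i\le i(k)-2q$, the component of $k$ in $\Gamma_i$ has at least $q$ vertices.}
\end{equation}

Colour $[K]$ independently and uniformly with $m$ colours. Let $G_1,\ldots,G_m$ be the colour classes, and let $G_C$ be the union of the classes meeting $C$. Suppose that a cluster $C$ of scale $\theta$ contains a long regular index, and fix one such index $j$. Choose $\chi$ from our list with $\rho_j\theta/R<\chi\le\rho_j\theta$. Then $S\notin\cP_{j,\chi}$. Moreover $\partial S\subset C$ for this family, because $\dist(w_j,U+\RR w_k)=\rho_jd(j,k)$ when $\rho_k>0$.

Given the colours of $C$, each of the sets $G_i\setminus C$ and $G_C\setminus C$ is a binomial random subset of $[K]\setminus C$ of density at most $q/m$. So, with probability at least $1-(m+1)\delta h\ge1-\varepsilon$,
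\begin{equation}\label{sep}
\dist\big(\hat w_j,\ U+\langle G\setminus C\rangle\big)\ge\theta/R\qquad\mbox{for }G=G_1,\ldots,G_m,G_C .
\end{equation}
In this case call $C$ good. Fix a colouring for which (\ref{sep}) fails for at most $\varepsilon K$ of these clusters. Call exceptional the long indices in clusters that are not good. There are at most $(q+1)\varepsilon K$ of them.

\smallskip
{\it Properties {\rm(i)} and {\rm(ii)}.} For good $C$, by (\ref{sep}) there is a vector $e_C$ orthogonal to $U+\langle G_C\setminus C\rangle$ with $|e_C|\le1/R$ and $\langle\hat w_j,e_C\rangle=\theta R^{-2}$. The bound on the diameter gives
\begin{equation}\label{lam}
\tfrac12\rho_k\theta R^{-2}\le\lambda_k\le2\rho_k\theta R^{-2},\qquad k\in C .
\end{equation}
Divide the good clusters into at most $2^m$ groups according to $G_C$. The orthogonality in (i) holds within each group. Apply Lemma \ref{bessel} to the vectors $Re_C$ of a group, remove the family obtained, and repeat. This produces $O(L)$ families. We use the modified vectors, which have the same scalar products with all $w_k$ of their family. Property (i) follows, since $16R^{-2}\le1/2$.

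For a family $\cS$, let $V_i$ be the orthogonal complement of $U+\langle G_i\setminus\bigcup\cS\rangle$. For $k\in C\in\cS$, the projection of $w_k$ to $V_i$ has length at least $\rho_k\theta/(2R)$, by (\ref{sep}) and the bound on the diameter. With (\ref{lam}) this proves (ii).

\smallskip
{\it The set $\cW$.} We describe a finite record from which $w'$ is computed. The set $\cW$ consists of the results of all possible records. Recall that a ball of radius $a$ in $\RR^n$ is covered by $(3a/b)^n$ balls of radius $b\le a$.

First record an orthonormal basis of $U$, the coordinates in this basis of the projections of all $w_k$ to $U$, and all $\rho_k$, with accuracy $K^{-7}$. Record the exceptional $w_k$ with accuracy $K^{-2}$. As $n\ge K$, the logarithm of the number of possibilities is at most $(2q+16)\varepsilon KnL+O(Kn)$. All combinatorial data, here and below, have $K^{O(K)}$ possibilities.

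For $i=1,\ldots,1/\varepsilon$, let $Y_i$ be a maximal $3qR^{-i}$-separated subset of $\{k:i(k)\ge i+2q\}$. By (\ref{big}), there are at least $q$ vertices within distance $qR^{-i}$ of each element of $Y_i$. Hence $|Y_i|\le K/q$. Successively in $i$, record the vectors $\hat w_k$, $k\in Y_i$, with accuracy $R^{-i}$. Up to sign, each of them is within $O(R^{1-i})$ of zero or of a vector recorded at the preceding step. So it has $K\cdot O(R)^n$ possibilities. The logarithm of the total number is at most $KnL/q+O(Kn)$.

Finally, record each $\hat w_k$ with $\rho_k>0$ with accuracy $R^{-i(k)-6}$. Up to sign, it is within $O(R^{2q-i(k)})$ of zero or of a recorded vector. This adds $(2q+6)\varepsilon KnL+O(Kn)$ to the logarithm, and (\ref{net}) follows.

The record determines $w_k$ with error $\rho_kR^{-i(k)-6}+O(K^{-6})$, where the first term is absent if $\rho_k=0$. By (\ref{lam}), this gives the first alternative in (iii) for long indices in good clusters. It gives the second alternative for indices which are not long, and for those with $i(k)=1/\varepsilon+1$. For exceptional indices, the direct record gives the second alternative.
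\QED

\section{Smoothing of small clusters.}

Let $\sigma$ be admissible, $q\ge2$ and $n\ge K$. Write a network as $F=a_0+\sum_kF_k$. The unit $F_k$ is a linear combination of $O(1)$ terms
\begin{equation}\label{terms}
\langle w_k,x\rangle^l,\qquad(\langle w_k,x\rangle-\kappa)_+^l,\qquad 0\le l\le D,
\end{equation}
where $|w_k|=1$ and $t_+^0={\bf 1}\{t\ge0\}$. The numbers $\kappa$ are the knots of $F_k$. Apply Theorem \ref{clusters} to $w_1,\ldots,w_K$, and put $F_C=\sum_{k\in C}F_k$. Let $b=b(\sigma)$ bound the total number of knots in a cluster.

Put $M=D+2/\varepsilon$. Choose a polynomial $Q$ divisible by $(1-s^2)^M$ such that $\psi=Q{\bf 1}_{[-1,1]}$ satisfies
\begin{equation}\label{kernel}
\int\psi(s)\,ds=1,\qquad\int s^l\psi(s)\,ds=0,\quad 1\le l\le M .
\end{equation}
This is possible because the Gram matrix of $1,s,\ldots,s^M$ with weight $(1-s^2)^M$ is invertible. For $1\le\gamma\le1+3b/R$ we have $\|Q{\bf 1}_{[-\gamma,\gamma]}-\psi\|_1=O(R^{-M})$. Add to $Q$ the polynomial of degree at most $M$ which restores the moments on $[-\gamma,\gamma]$. We obtain a kernel $\psi_\gamma$ which is polynomial on $[-\gamma,\gamma]$, vanishes elsewhere, satisfies (\ref{kernel}), and obeys
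\begin{equation}\label{near}
\|\psi_\gamma-\psi\|_1=O(R^{-M})=O(K^{-2}).
\end{equation}
For a good cluster $C$, define the smoothing error
$$E_C(x,\gamma)=F_C(x)-\int F_C(x+se_C/R)\,\psi_\gamma(s)\,ds .$$

We shall use C.~G.~Esseen's inequality \cite{Ess}. If $\xi_i$ are independent random variables, $\xi_i'$ are independent copies of them, and $\Lambda>0$, then
\begin{equation}\label{ess}
\sup_a\Pr\Big(\Big|\sum_i\xi_i-a\Big|\le\Lambda\Big)\le O(1)\Big(\sum_i\E\min\{1,(\xi_i-\xi_i')^2/\Lambda^2\}\Big)^{-1/2}.
\end{equation}

\begin{thm}\label{smooth}
For a standard Gaussian vector $x$, with probability at least $1-K^{-c}$, all choices of $\gamma_C\in[1,1+3b/R]$ satisfy
$$\Big|\sum_{C\ {\rm good}}E_C(x,\gamma_C)\Big|\le\tfrac12|F(x)| .$$
\end{thm}

\proof Fix a family $\cS$. By (i), we can write $x$ as a sum of independent centred Gaussian vectors,
$$x=y+\sum_{C\in\cS}z_Ce_C,\qquad y=x_0+v_1+\cdots+v_m .$$
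Here the $z_C$ are independent standard normal variables, and the covariance of $v_i$ is $1/(2m)$ times the projector onto $V_i$. Put $\phi_C^y(z)=F_C(y+ze_C)$. By (i), $F_C(x)=\phi^y_C(z_C)$.

For integers $|l|\le L^2$, let $I_l=[(l-2)/L,(l+2)/L]$, and let $p_l$ be the Gaussian measure of $I_l$. On $3I_l$ the Gaussian density $\varphi$ is within a constant factor of $Lp_l$. Put
$$A_{C,l}=\inf_{\deg P\le D}\|\phi_C^y-P\|_{L^\infty(I_l)} .$$
Let $\Lambda=\Lambda(y)$ be the infimum of the positive numbers for which
\begin{equation}\label{level}
\sum_{C\in\cS}\sum_lp_l\min\{1,A_{C,l}^2/\Lambda^2\}\le\sqrt R .
\end{equation}
If $\Lambda>0$, then (\ref{level}) is an equality. We show that the smoothing error is usually at most $\Lambda$, while $|F|$ is usually at least $L^2\Lambda$.

\smallskip
{\it The error is small.} We claim that, given $y$, with probability $1-O(L/\sqrt R)$,
\begin{equation}\label{small}
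\Big|\sum_{C\in\cS}E_C(x,\gamma_C)\Big|\le\Lambda\qquad\mbox{for all choices of }\gamma_C .
\end{equation}
Take smooth functions $\chi_l\ge0$ supported in $[(l-1)/L,(l+1)/L]$, with $i$-th derivatives $O(L^i)$, whose sum is at most $1$ and equals $1$ on $[1-L,L-1]$. With probability $1-o(1/K)$ all $z_C$ lie in this interval. Put
$$f_C(z)=\phi_C^y(z)-\int\phi_C^y(z+s/R)\psi(s)\,ds .$$
The kernels reproduce polynomials of degree at most $D$. Hence $f_C(z_C)$ and $E_C(x,\gamma)$ vanish unless $z_C$ is within $2/R$ of a knot of $\phi_C^y$. For the same reason and by (\ref{near}), for almost all $z_C$ with $\chi_l(z_C)\ne0$,
\begin{equation}\label{loc}
f_C(z_C)=O(A_{C,l}),\qquad E_C(x,\gamma)-f_C(z_C)=O(K^{-2}A_{C,l}).
\end{equation}
The probability that $z_C$ lies in $I_l$ within $2/R$ of a knot is $O(Lp_l/R)$.

Call $(C,l)$ light if $A_{C,l}\le\Lambda$. By (\ref{level}), the sum of $p_l$ over the other pairs is at most $\sqrt R$; this holds also when $\Lambda=0$. So, with probability $1-O(L/\sqrt R)$, the sum in (\ref{small}) equals $H+O(\Lambda/K)$, where
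$$H=\sum_{(C,l)\ {\rm light}}\chi_l(z_C)f_C(z_C).$$
If $\Lambda=0$, then $H=0$ almost surely. Let $\Lambda>0$. By independence of the $z_C$, (\ref{loc}) and (\ref{level}),
$${\rm Var}\,H\le\sum_{\rm light}\E\,\chi_l(z_C)f_C(z_C)^2=O\Big(\frac LR\sum_{\rm light}p_lA_{C,l}^2\Big)=O\Big(\frac{L\Lambda^2}{\sqrt R}\Big).$$
To estimate the mean, put $u=\chi_l\varphi$. For any $P$ of degree at most $D$,
$$\int uf_C=\int(\phi_C^y-P)(z)\Big(u(z)-\int u(z-s/R)\psi(s)\,ds\Big)dz .$$
The second factor is supported in $I_l$. By Taylor's formula and (\ref{kernel}) it is $O((L/R)^M)$. Summing over the $O(KL^2)$ light pairs, we get $\E H=o(\Lambda)$. Chebyshev's inequality now gives (\ref{small}).

\smallskip
{\it The network is not small.} Let $\mathcal B$ be the event that $\Lambda(y)>0$ and $|F(x)|\le L^2\Lambda(y)$. We claim that
\begin{equation}\label{anti}
\Pr(\mathcal B)^{2^m}=O(L^2R^{-1/4}).
\end{equation}
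Let $v_i^0=v_i$, and let $v_i^1$ be independent copies. For $\omega\in\{0,1\}^m$ put
$$y^\omega=x_0+\sum_iv_i^{\omega_i},\qquad x^\omega=y^\omega+\sum_{C\in\cS}z_Ce_C .$$
By $m$ applications of the Cauchy--Schwarz inequality, the probability that $\mathcal B$ holds for all pairs $(y^\omega,x^\omega)$ is at least $\Pr(\mathcal B)^{2^m}$.

By (ii), a unit outside $\bigcup\cS$ does not depend on one of the $v_i$. It therefore cancels from the alternating sum, and
$$\Delta:=\sum_\omega(-1)^{|\omega|}F(x^\omega)=\sum_{C\in\cS}\Phi_C(z_C),\qquad\Phi_C=\sum_\omega(-1)^{|\omega|}\phi_C^{y^\omega}.$$
If $\mathcal B$ holds for all $\omega$, then $|\Delta|\le2^mL^2\max_\omega\Lambda(y^\omega)$. By symmetry between the vertices $\omega$,
\begin{equation}\label{cube}
\Pr(\mathcal B)^{2^m}\le2^m\Pr\big(\Lambda(y)>0,\ |\Delta|\le2^mL^2\Lambda(y)\big).
\end{equation}

Fix $x_0,v_1,\ldots,v_m$ with $\Lambda=\Lambda(y)>0$. Call $(C,l)$ clean if $3I_l$ contains no knot of the functions $\phi_C^{y^\omega}$, $\omega\ne0$. Such a knot has the form $(\kappa-\langle w_k,y^\omega\rangle)/\langle w_k,e_C\rangle$. By (ii), it is a Gaussian variable with standard deviation at least $cR$. So each pair is clean with probability $1-O(1/R)$. By Markov's inequality, with probability $1-O(1/R)$ the clean pairs contribute at least $\sqrt R/2$ to the sum (\ref{level}).

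Fix $v_1^1,\ldots,v_m^1$ for which this happens. If $(C,l)$ is clean and $a\in\RR$, then on $3I_l$ the function $\Phi_C-a$ differs from $\phi_C^y$ by a polynomial of degree at most $D$. Since $|C|<q$, Lemma \ref{rigid} shows that $|\Phi_C-a|\ge cA_{C,l}$ on a subset of $3I_l$ of Gaussian measure at least $cp_l$. The intervals $3I_l$ have bounded overlap. Hence
$$\sum_{C\in\cS}\inf_a\E\min\{1,(\Phi_C(z_C)-a)^2/\Lambda^2\}\ge c\sqrt R .$$
By (\ref{ess}), $\Delta$ lies in any given interval of length $2\Lambda$ with conditional probability $O(R^{-1/4})$. Together with (\ref{cube}) this proves (\ref{anti}).

\smallskip
There are $O(L)$ families, and $m$ does not depend on $K$. By (\ref{small}) and (\ref{anti}), with probability at least $1-K^{-c}$ the error of every family is at most $|F(x)|/L^2$. The Theorem follows by summation.
\QED

\section{Asymptotics of the storage capacity.}

We use Warren's theorem \cite{War} in the form given in \cite{GJ}: any $N'$ real polynomials of degree at most $\Delta$ in $v\le N'$ variables have at most $(8e\Delta N'/v)^v$ sign patterns in $\{-,0,+\}^{N'}$.

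Consider any $N'\ge N$ points, where $N$ is as in (\ref{reg}). The pieces of $\sigma$ used by one unit at these points are determined by a cell of an arrangement of $O(N')$ hyperplanes in $\RR^{n+1}$. Once the cells are fixed, the values of $F$ are polynomials of bounded degree in the parameters. So the number of dichotomies is at most
\begin{equation}\label{crude}
O(N'/n)^{K(n+1)}\cdot O\big(N'/(Kn)\big)^{K(n+2)+1}.
\end{equation}
For $N'=N$ its binary logarithm is $(1+o(1))Kn\log_2K$, which is (\ref{md}).

\begin{thm}\label{count}
For admissible $\sigma$, in the regime (\ref{reg}),
$$\frac{\log_2P_\sigma(K,X)}{Kn\log_2K}\longrightarrow\min\Big(\alpha,\frac1{q(\sigma)}\Big)\quad\mbox{in probability.}$$
\end{thm}

\proof The lower bound follows from Theorem \ref{lower}, applied to a part of $X$. The upper bound $\alpha$ is trivial. For $q=1$ the upper bound $1/q$ follows from (\ref{crude}). Let $q\ge2$.

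\smallskip
{\it Replacement of a network.} Given $F$, take the good clusters and $w'\in\cW$ from Theorem \ref{clusters}. For a knot $\kappa$ of a unit $k\in C$, put
$$\zeta=\frac{R(\kappa-\langle w_k,x\rangle)}{\langle w_k,e_C\rangle},\qquad\zeta'=\frac{R(\kappa-\langle w'_k,x\rangle)}{\langle w_k,e_C\rangle}.$$
Let $\gamma_C(x)$ be the first of the numbers $1+3i/R$, $0\le i\le b$, whose distance from $|\zeta'|$ exceeds $1/R$ for every knot of $C$. It exists because each knot excludes at most one of these numbers. Consider the smoothed network
$$F^*(x)=F(x)-\sum_CE_C(x,\gamma_C(x)).$$
Smoothing preserves the polynomial terms in (\ref{terms}). It turns a truncated power into a multiple of one of three polynomials in $\zeta$ of bounded degree, according to the position of $\zeta$ relative to $\pm\gamma_C$. A truncated power outside the good clusters equals one of two polynomials, according to the sign of $\langle w_k,x\rangle-\kappa$.

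Define $\tilde F$ by the same polynomials in the same arguments, but select them using $\zeta'$ and $\langle w'_k,x\rangle-\kappa$ instead. For Gaussian $x$, with probability $1-O(1/R)$, all $k$ and $\kappa$ satisfy
$$|\langle w_k-w'_k,x\rangle|\le L|w_k-w'_k|,\qquad|\langle w_k,x\rangle-\kappa|\ge1/(KR).$$
Then the selections agree. Indeed, the first alternative in (iii) gives $|\zeta-\zeta'|\le L/R^2<1/R$. Under the second, $\langle w'_k,x\rangle-\kappa$ has the same sign as $\langle w_k,x\rangle-\kappa$ and at least half its absolute value. If in this case $k$ lies in a good cluster, then also $|\zeta|,|\zeta'|\ge K/2$. Thus $\tilde F(x)=F^*(x)$. By Theorem \ref{smooth},
\begin{equation}\label{close}
\Pr\big(\sign F(x)\ne\sign\tilde F(x)\big)\le\mu:=K^{-c},\qquad 0<c\le1 .
\end{equation}

\smallskip
{\it Dichotomies of the replacements.} Fix $w'$. The selections at a point $x$ are determined by $O(K)$ comparisons of the numbers $\langle w'_k,x\rangle$ with real thresholds independent of $x$. The rule that converts the outcomes into polynomials is one of $K^{O(K)}$ rules, specified by the clusters, the degrees of the terms and the signs of $\langle w_k,e_C\rangle$. On $N'\ge N$ given points, each comparison has at most $2N'+1$ patterns of outcomes.

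When the selections are fixed, regard the coefficient and the affine argument of each of the $O(K)$ terms as free parameters. The values of $\tilde F$ are then polynomials of bounded degree in $O(Kn)$ variables. So the functions $\tilde F$ define at most
\begin{equation}\label{fine}
|\cW|\cdot(KN')^{O(K)}\cdot O\big(N'/(Kn)\big)^{O(Kn)}
\end{equation}
dichotomies. For $N'=N$, by (\ref{net}), the binary logarithm of (\ref{fine}) is at most $(1/q+20q\varepsilon+o(1))Kn\log_2K$.

\smallskip
{\it Passage to the sample.} Let $\mathcal A$ be the class of sets $\{x:\sign F(x)\ne\sign\tilde F(x)\}$. We claim that, with probability $1-o(1)$, none of them contains $\varepsilon N$ points of $X$.

Extend $X$ to an independent Gaussian sample of size $N'=KN$. By (\ref{crude}) and (\ref{fine}), the class $\mathcal A$ has $e^{O(N)}$ traces on it. Suppose that some $A\in\mathcal A$ contains at least $\varepsilon N$ points of $X$. By (\ref{close}), with conditional probability at least $1/2$ it contains at most $N+2\mu N'\le3\mu N'$ points of the extended sample. On the other hand, under a random permutation of that sample, a given trace of this size has at least $\varepsilon N$ points in the first $N$ positions with probability at most $2^N(3\mu)^{\varepsilon N}$. So the claim fails with probability at most
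$$2\,e^{O(N)}\,2^N(3\mu)^{\varepsilon N}=o(1).$$

Consequently, with probability $1-o(1)$, every dichotomy of a network is within Hamming distance $\varepsilon N$ of one counted in (\ref{fine}). Hence
$$\log_2P_\sigma(K,X)\le\big(1/q+20q\varepsilon+\alpha\varepsilon\log_2(e/\varepsilon)+o(1)\big)Kn\log_2K .$$
Since $\varepsilon$ can be arbitrarily small, the Theorem is proved.
\QED

\begin{thm}\label{cap}
For admissible $\sigma$, in the regime (\ref{reg}), the probability that uniformly random labels can be stored tends to $1$ if $\alpha<1/q(\sigma)$, and to $0$ if $\alpha>1/q(\sigma)$.
\end{thm}

\proof This probability is the expectation of $2^{-N}P_\sigma(K,X)\le1$. For $\alpha<1/q$ apply Theorem \ref{lower}. For $\alpha>1/q$, Theorem \ref{count} shows that $N^{-1}\log_2P_\sigma(K,X)$ tends in probability to $1/(q\alpha)<1$.
\QED

\renewcommand\refname{\centering\sc References}
\begin{thebibliography}{99}

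\bibitem{BDWY} B.~Barak, Z.~Dvir, A.~Wigderson, A.~Yehudayoff, Fractional Sylvester--Gallai theorems, {\it Proc. Natl. Acad. Sci. USA} 110 (2013).

\bibitem{BHLM} P.~L.~Bartlett, N.~Harvey, C.~Liaw, A.~Mehrabian, Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks, {\it J. Mach. Learn. Res.} 20 (2019).

\bibitem{Bau} E.~B.~Baum, On the capabilities of multilayer perceptrons, {\it J. Complexity} 4 (1988).

\bibitem{BELM} S.~Bubeck, R.~Eldan, Y.~T.~Lee, D.~Mikulincer, Network size and size of the weights in memorization with two-layers neural networks, {\it Adv. Neural Inf. Process. Syst.} 33 (2020).

\bibitem{CTV} K.~Costello, T.~Tao, V.~Vu, Random symmetric matrices are almost surely nonsingular, {\it Duke Math. J.} 135 (2006).

\bibitem{Co1} T.~M.~Cover, Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition, {\it IEEE Trans. Electron. Comput.} 14 (1965).

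\bibitem{Co2} T.~M.~Cover, Capacity problems for linear machines, in: {\it Pattern Recognition} (L.~Kanal, ed.), Thompson, 1968.

\bibitem{Ess} C.~G.~Esseen, On the concentration function of a sum of independent random variables, {\it Z. Wahrsch. Verw. Gebiete} 9 (1968).

\bibitem{GJ} P.~W.~Goldberg, M.~R.~Jerrum, Bounding the Vapnik--Chervonenkis dimension of concept classes parameterized by real numbers, {\it Machine Learning} 18 (1995).

\bibitem{GT} B.~Green, T.~Tao, Linear equations in primes, {\it Ann. of Math.} 171 (2010).

\bibitem{Irm} A.~A.~Irmatov, Singularity of $\{\pm1\}$-matrices and asymptotics of the number of threshold functions, arXiv:2004.03400.

\bibitem{Mar} K.~Marton, A simple proof of the blowing-up lemma, {\it IEEE Trans. Inform. Theory} 32 (1986).

\bibitem{MD} G.~J.~Mitchison, R.~M.~Durbin, Bounds on the learning capacity of some multi-layer networks, {\it Biol. Cybern.} 60 (1989).

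\bibitem{Mon} A.~Montanari, Estimating random variables from random sparse observations, {\it Eur. Trans. Telecommun.} 19 (2008).

\bibitem{MZZ} A.~Montanari, Y.~Zhong, K.~Zhou, Tractability from overparametrization: the example of the negative perceptron, {\it Probab. Theory Related Fields} 188 (2024).

\bibitem{NO} S.~Nishiyama, M.~Ohzeki, Solution space and storage capacity of fully connected two-layer neural networks with generic activation functions, arXiv:2404.13404.

\bibitem{Sak} A.~Sakurai, Tighter bounds of the VC-dimension of three-layer networks, {\it Proc. World Congress on Neural Networks}, 1993.

\bibitem{Sch} L.~Schl\"afli, {\it Gesammelte mathematische Abhandlungen I}, Birkh\"auser, 1950.

\bibitem{SS} D.~A.~Spielman, N.~Srivastava, An elementary proof of the restricted invertibility theorem, {\it Israel J. Math.} 190 (2012).

\bibitem{Urb} R.~Urbanczik, Storage capacity of the fully-connected committee machine, {\it J. Phys. A} 30 (1997).

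\bibitem{War} H.~E.~Warren, Lower bounds for approximation by nonlinear manifolds, {\it Trans. Amer. Math. Soc.} 133 (1968).

\bibitem{Xie} X.~Xie, Boolean threshold functions, neuron capacity, and memory retrieval, arXiv:2609.29756.

\end{thebibliography}

\end{document}
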